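\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Lip}{Lip}

\title[A dichotomy for jump amplitudes in TV denoising]{A dichotomy for jump amplitudes in one-dimensional vector-valued TV denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
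\subjclass{26A45, 49N45, 52A20, 94A12.}
\keywords{total variation, denoising, jump set, jump amplitude, regularization parameter, taut string, anisotropy}

\begin{document}

\begin{abstract}
Cristoferi, Ferreira, Fonseca and Iglesias proved that the jumps in scalar one-dimensional TV denoising shrink as the regularization parameter grows, and suggested extending this to vector-valued signals. We study which functions of the parameter occur as jump amplitudes, on a compact range of positive parameters. The fidelity is quadratic, and the total variation is that of an arbitrary convex body $K\subset\R^m$ with the origin in its interior. If $K$ is a polytope without obtuse dihedral angles, as in the scalar case, the amplitudes are nonincreasing, and they approximate uniformly every nonnegative nonincreasing continuous function. For every other $K$ they approximate uniformly every nonnegative continuous function. Both approximations hold simultaneously at finitely many given points. If $K$ is a polytope with an obtuse dihedral angle, every nonnegative $C^2$ function is attained exactly at a given point. For the maximum norm on three channels, for instance, a piecewise $C^1$ input can produce a jump that is absent precisely on a prescribed Cantor set of parameters.
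\end{abstract}
\maketitle

\section{Introduction}

Total variation (TV) denoising, introduced by Rudin, Osher and Fatemi \cite{ROF}, owes much of its success to the fact that its solutions may have edges. The regularization parameter $\alpha$ is commonly read as a scale: increasing it should remove the less significant edges and weaken the remaining ones.

For scalar signals on an interval this reading is correct. Cristoferi, Ferreira, Fonseca and Iglesias \cite[Theorem~1.2]{CFFI} proved that the jump set and the jump amplitudes are nonincreasing in $\alpha$, for bounded inputs whose averages have one-sided limits everywhere. Their proof uses the taut string formulation, and they propose signals with values in $\R^m$ as a setting to which it might extend.

We address two questions raised by this result. Does the amplitude of a scalar jump obey any law stronger than monotonicity? What is left of monotonicity for vector-valued signals? The second question depends on how the channels are coupled, and several couplings are in use \cite{BV,DMSC}, so we allow all convex ones.

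Throughout, $K\subset\R^m$ is compact and convex with $0\in\intr K$, and $h(\xi):=\max_{z\in K}z\cdot\xi$. We set
\[
\Z:=\{\psi\in H^1_0((0,1);\R^m):\psi(x)\in K\text{ for all }x\},\qquad
TV_K(u):=\sup_{\psi\in\Z}\Big(-\int_0^1u\cdot\psi'\dd x\Big).
\]
This is the usual anisotropic total variation $\int h(Du)$. If $h$ is a norm, then $K$ is the unit ball of the dual norm.

\begin{problem}[Vectorial ROF]\label{prob:rof}
Given $f\in L^2((0,1);\R^m)$ and $\alpha>0$, find the minimizer $u_\alpha$ of
\[
u\mapsto\frac12\|u-f\|_{L^2}^2+\alpha\,TV_K(u).
\]
\end{problem}

The minimizer exists, is unique, and has bounded variation. We write $[u](x):=u(x+)-u(x-)$ and $J_u:=\{x:[u](x)\ne0\}$. The \emph{amplitude} of the jump is the Euclidean length $|[u](x)|$.

\begin{definition}
The body $K$ is an \emph{acute-angled polytope} if it is a polytope and the outer normals of any two distinct facets have nonpositive inner product.
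\end{definition}

By Lemma~\ref{lem:ridge}, this means that no dihedral angle exceeds $\pi/2$. Every interval in $\R$ is an example.

Fix $0<a<b$, distinct points $x_1,\dots,x_k\in(0,1)$, and continuous functions $g_1,\dots,g_k:[a,b]\to[0,\infty)$. We call $(g_1,\dots,g_k)$ \emph{approximately attainable} if for each $\eta>0$ there is an input $f$, smooth up to the endpoints on every component of $(0,1)\setminus\{x_1,\dots,x_k\}$, such that
\begin{equation}\label{eq:attain}
J_{u_\alpha}\subset\{x_i:g_i(\alpha)>0\}\quad\text{and}\quad
\max_i\Big|\,|[u_\alpha](x_i)|-g_i(\alpha)\Big|\le\eta
\qquad\text{for all }\alpha\in[a,b].
\end{equation}
Our first main result identifies these families for every $K$.

\begin{theorem}\label{thm:main}
Let $a,b$, the points $x_i$ and the functions $g_i$ be as above.
\begin{enumerate}
\item[(i)] Suppose that $K$ is an acute-angled polytope. Then $\alpha\mapsto|[u_\alpha](x)|$ is nonincreasing on $(0,\infty)$ for every $f\in L^2$ and every $x\in(0,1)$. The family $(g_1,\dots,g_k)$ is approximately attainable if and only if every $g_i$ is nonincreasing.
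\item[(ii)] For every other $K$, all families $(g_1,\dots,g_k)$ are approximately attainable.
\end{enumerate}
\end{theorem}

In case (ii), finitely many jump sets can therefore be chosen at will. Given $0<\alpha_1<\dots<\alpha_N$ and arbitrary finite sets $S_1,\dots,S_N\subset(0,1)$, there is a piecewise smooth input with
\[
J_{u_{\alpha_l}}=S_l\qquad\text{for }l=1,\dots,N.
\]
Indeed, it suffices to take $\eta=1/2$ and to let $g_i(\alpha_l)$ be $1$ if $x_i\in S_l$ and $0$ otherwise.

For polytopes, our second main result replaces approximation by equality on the whole range of parameters.

\begin{theorem}\label{thm:exact}
Let $K$ be a polytope that is not acute-angled. There is a unit vector $\nu$ with the following property. For all $0<a<b$, all $x_0\in(0,1)$ and every nonnegative $g\in C^2([a,b])$, there is a piecewise $C^1$ input $f$, with finitely many jumps, such that
\[
[u_\alpha](x_0)=g(\alpha)\,\nu\qquad\text{for all }\alpha\in[a,b].
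\]
In particular, every relatively open subset of $[a,b]$ equals $\{\alpha\in[a,b]:x_0\in J_{u_\alpha}\}$ for some such input.
\end{theorem}

In the scalar case, the nesting of jump sets was known for discrete signals \cite{FHHT}. As explained in \cite{CFFI}, for bounded $BV$ inputs it also follows from the coincidence of the ROF path with the TV flow \cite{BCNO}. We claim no novelty for the scalar monotonicity statement.

For vector-valued signals, the closest results that we know are those of Giacomelli and \L asica \cite{GiL} and of Grochulska and \L asica \cite{GrL}. They prove that $|Du_\alpha|\le|Df|$ as measures for $f\in BV$, for the Euclidean norm and for general $K$ respectively, together with the same estimate for the TV flow. Estimates of $[u_\alpha]$ in terms of $[f]$, also on higher-dimensional domains, are proved in \cite{ChL}. For the flow, these estimates imply monotonicity in time for every $K$. For Problem~\ref{prob:rof} they only compare $u_\alpha$ with $f$, and our theorems show how differently two positive parameters can be related.

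Failures of monotonicity are known for scalar signals on graphs \cite{KSS} and for weighted scalar TV, where a chain of $n$ samples can undergo on the order of $n^2$ fusions and splittings \cite{BFR}. Our examples use neither weights nor a more complicated domain, and they prescribe the amplitudes.

\begin{remark}\label{rem:norms}
If $K=-K$ is an acute-angled polytope, any two of its facet normals are parallel or orthogonal, so $K$ is a rectangular box. Hence the only \emph{norms} to which the theorem of \cite{CFFI} extends are weighted $\ell^1$ norms in an orthonormal basis, for which the channels decouple. Theorem~\ref{thm:main}(ii) applies to $\ell^p$ for $1<p<\infty$ and $m\ge2$. Theorem~\ref{thm:exact} applies to $\ell^\infty$ for $m\ge3$, and to the $\ell^1$ norm in any basis that is not orthogonal, however slightly.

Without symmetry, case (i) contains coupled models, such as the one given by a regular simplex. By a theorem of Coxeter \cite{Cox}, which we do not use, acute-angled polytopes are orthogonal products of simplices.
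\end{remark}

\begin{remark}
For $m=1$, Theorem~\ref{thm:main}(i) shows that the amplitude statement of \cite{CFFI} is optimal in the following sense. Any property of the amplitudes at finitely many points that holds for all inputs, and is closed under uniform limits on $[a,b]$, holds for all nonnegative nonincreasing continuous functions. Thus neither convexity, nor a modulus of continuity independent of $f$, nor a further closed relation between different jumps can be added.
\end{remark}

\begin{remark}
Our inputs depend on $[a,b]$, on the prescribed functions and on $\eta$, and we do not estimate their size. In Theorem~\ref{thm:exact}, $u_\alpha$ also has jumps away from $x_0$. We do not know whether exact attainment holds for the Euclidean ball, since our proof of it uses the vertices of $K$.
\end{remark}

\subsection{Strategy of the proof}

A primitive of $u_\alpha$ is a taut string in the tube $F+\alpha K$, where $F'=f$. Section~\ref{sec:TS} collects the properties of this formulation and proves monotonicity for acute-angled polytopes.

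Section~\ref{sec:main} proves Theorem~\ref{thm:main}. We arrange translates of $\alpha K$ so that, at a given parameter, they have a single common point and therefore clamp the string. Placing many such clamps at rapidly increasing distances forces the string, at one location, to follow a prescribed curve $V(\alpha)$. This always works when $V'\in K$. If $K$ is not an acute-angled polytope, it also works for certain velocities that cross $\partial K$. The string can then leave and re-enter one further translate of $\alpha K$ as we please, and the jump created there measures how far it has left.

Section~\ref{sec:exact} proves Theorem~\ref{thm:exact} by a different method. We prescribe $\partial_\alpha U_\alpha$ near $x_0$ and continue it on both sides along the faces of $K$ until it reaches a vertex. The input is recovered from the resulting free boundaries.

\subsection{Notation and preliminaries}

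We fix $r,R>0$ with $\overline B_r(0)\subset K\subset\overline B_R(0)$. The metric projection onto a closed convex set $C$ is $\Pi_C$. For $z\in K$, the normal and tangent cones are
\[
N_K(z):=\{\xi:\xi\cdot z=h(\xi)\},\qquad T_K(z):=\overline{\textstyle\bigcup_{s>0}s(K-z)}.
\]
They are closed convex cones, polar to each other. If $K$ is a polytope, $N_K(z)$ is generated by the outer normals of the facets containing $z$. We write $\aff$ for the affine hull and $\ri$ for the relative interior. A \emph{ridge} is a face of dimension $m-2$.

We say that $f$ has \emph{one-sided approximate limits} at $x$ if its primitive has one-sided derivatives $f^\pm(x)$ there, and we then set $[f](x):=f^+(x)-f^-(x)$. This is the condition used in \cite{CFFI}. It holds at every point if $f\in BV$.

\section{The taut string problem}\label{sec:TS}

The next lemma is the vectorial form of the standard taut string equivalence and its optimality conditions; compare \cite{Gra,Ove} and \cite[Theorem~3.2]{CFFI}. The inequality in its last part is of the type found in \cite{GiL,GrL,ChL}.

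\begin{lemma}\label{lem:opt}
Let $f\in L^2$, and let $F$ be any primitive of $f$.
\begin{enumerate}
\item We have $u_\alpha=U_\alpha'$, where $U_\alpha=F+\alpha z_\alpha$ is the unique minimizer of $\int_0^1|U'|^2\dd x$ on $F+\alpha\Z$. The maps $f\mapsto u_\alpha\in L^2$ and $f\mapsto\alpha z_\alpha\in L^\infty$ are $1$-Lipschitz on $L^2$.
\item Let $U=F+\alpha z$ with $z\in\Z$ and $U'\in BV$. Suppose that $DU'=\xi\mu$, where $\mu$ is a positive measure and $\xi(x)\in N_K(z(x))$ for $\mu$-a.e.\ $x$. Then $U=U_\alpha$.
\item For every $x\in(0,1)$, we have $[u_\alpha](x)\in N_K(z_\alpha(x))$.
\item If $f$ has one-sided approximate limits at $x$, then
\[
[u_\alpha](x)-[f](x)\in T_K(z_\alpha(x))\quad\text{and}\quad|[u_\alpha](x)|\le|[f](x)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The functional $TV_K$ is the support function of the closed convex set $\mathcal C:=\{-\psi':\psi\in\Z\}\subset L^2$. By Moreau's decomposition, $f-u_\alpha=\Pi_{\alpha\mathcal C}f$. Both $\Pi_{\alpha\mathcal C}$ and $\mathrm{Id}-\Pi_{\alpha\mathcal C}$ are $1$-Lipschitz, and (1) follows.

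A function $U=F+\alpha z$ with $z\in\Z$ and $U'\in BV$ is the minimizer if and only if
\begin{equation}\label{eq:vi}
0\le\int_0^1U'\cdot(\psi-z)'\dd x=\int_0^1(z-\psi)\cdot\mathrm{d}DU'\qquad\text{for all }\psi\in\Z.
\end{equation}
This gives (2). For (3), test \eqref{eq:vi} with $\psi=z_\alpha+\chi(p-z_\alpha)$, where $p\in K$ and $\chi$ is a Lipschitz cutoff with $0\le\chi\le1=\chi(x)$. Shrinking the support of $\chi$ to $x$ yields $(z_\alpha(x)-p)\cdot[u_\alpha](x)\ge0$.

In (4), $z_\alpha$ has one-sided derivatives at $x$. Since it takes values in $K$, the vectors $z_\alpha'(x+)$ and $-z_\alpha'(x-)$ lie in $T_K(z_\alpha(x))$. Their sum is $\alpha^{-1}([u_\alpha](x)-[f](x))$. Pairing with the normal vector $[u_\alpha](x)$ gives $|[u_\alpha](x)|^2\le[u_\alpha](x)\cdot[f](x)$.
\end{proof}

\begin{definition}
Let $I$ be a compact interval and $U,F\in H^1(I;\R^m)$. We call $U$ \emph{$\alpha$-taut for $F$} if $U-F$ takes values in $\alpha K$ and $U$ minimizes $\int_I|U'|^2$ among the functions with this property and the same values on $\partial I$.
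\end{definition}

The function $U_\alpha$ is $\alpha$-taut for $F$. Tautness is preserved by restriction to subintervals, by affine changes of the independent variable, and by adding the same constant to $U$ and $F$.

\begin{lemma}\label{lem:three}
Let $U$ be $\alpha$-taut for $F$. Then $U$ is affine on every interval on which $F$ is affine. If $F$ is affine on $[x-\ell_-,x]$ and on $[x,x+\ell_+]$, then
\[
U(x)=\Pi_{F(x)+\alpha K}(M),\qquad [U'](x)=\Big(\frac1{\ell_-}+\frac1{\ell_+}\Big)\big(M-U(x)\big),
\]
where $M:=\big(\ell_+U(x-\ell_-)+\ell_-U(x+\ell_+)\big)/(\ell_-+\ell_+)$.
\end{lemma}

\begin{proof}
Where $F$ is affine, affine interpolation preserves the constraint by convexity, and it strictly lowers the energy of a function that is not affine. The piecewise affine competitor with value $P\in F(x)+\alpha K$ at $x$ has energy $(\ell_-^{-1}+\ell_+^{-1})|P-M|^2$ plus a constant. This gives the first formula, and the second is a direct computation.
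\end{proof}

We now turn to polytopes. The next lemma describes what happens when the angle condition fails.

\begin{lemma}\label{lem:ridge}
If $K$ is a polytope that is not acute-angled, it has facets $A$ and $B$ that meet in a ridge and whose outer unit normals $n$ and $\nu$ satisfy $0<n\cdot\nu<1$.
\end{lemma}

\begin{proof}
Let $A\ne A'$ be facets whose outer unit normals satisfy $n\cdot n'>0$. The orthogonal projection of a point $q\in\ri A'$ onto $\aff A$ is $q+sn$ with $s>0$, and this point violates the inequality defining $A'$. The same holds for points of $\intr K$ close to $q$.

Thus $\Omega:=\Pi_{\aff A}(\intr K)$ is convex and relatively open, and it contains both $\ri A$ and a point outside $A$. It therefore meets the relative boundary of $A$ in a nonempty relatively open set, which contains a point $y$ in the relative interior of some ridge $A\cap B$. Since $y-\tau n\in\intr K$ for some $\tau>0$, we get $\nu\cdot(y-\tau n)<\nu\cdot y$.
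\end{proof}

When the angle condition holds, we obtain monotonicity by composing solution maps. Composing proximal maps by showing that the second preserves the subgradients of the first is an idea of Yu \cite{Yu}. A related sufficient condition for penalties $\|Lu\|_1$ is the diagonal dominance of $LL^{\mathsf T}$; see \cite{BGMEC}.

\begin{proposition}\label{prop:mono}
Let $K$ be an acute-angled polytope, $f\in L^2$, and $0<\alpha<\beta$. Then $|[u_\beta](x)|\le|[u_\alpha](x)|$ for every $x\in(0,1)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We claim that
\begin{equation}\label{eq:cone}
d\in N_K(z),\quad w\in N_K(\tilde z),\quad w-d\in T_K(\tilde z)\quad\Longrightarrow\quad w\in N_K(z).
\end{equation}
Let $n_j$ be the outer unit normals of the facets. Write $d=\sum\lambda_jn_j$ and $w=\sum\mu_jn_j$, with nonnegative coefficients supported on the facets that contain $z$ and $\tilde z$, respectively. Put
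\[
v:=\sum(\mu_j-\lambda_j)^+n_j\in N_K(\tilde z),\qquad v':=\sum(\lambda_j-\mu_j)^+n_j.
\]
The two sums involve different facets, so $v\cdot v'\le0$. Hence $0\ge v\cdot(w-d)=|v|^2-v\cdot v'\ge|v|^2$. It follows that $0=v\cdot\tilde z=\sum(\mu_j-\lambda_j)^+h(n_j)$. As $h(n_j)>0$, we get $\mu_j\le\lambda_j$ for all $j$, which proves \eqref{eq:cone}.

\textbf{Step 2.} Let $\tilde u$ solve Problem~\ref{prob:rof} with input $u_\alpha$ and parameter $\beta-\alpha$, and let $\tilde z\in\Z$ be the associated field. We claim that $\tilde u=u_\beta$. By Lemma~\ref{lem:opt}(1) and density, we may assume that $f$ is a step function. Then so are $u_\alpha$ and $\tilde u$, by Lemma~\ref{lem:three}.

Lemma~\ref{lem:opt}(3)--(4) and \eqref{eq:cone} give, at every $x$,
\[
[\tilde u](x)\in N_K(z_\alpha(x))\cap N_K(\tilde z(x))\subset N_K(\bar z(x)),\qquad\text{where }\bar z:=\frac{\alpha z_\alpha+(\beta-\alpha)\tilde z}{\beta}\in\Z.
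\]
Since $\tilde u=f+\beta\bar z'$, Lemma~\ref{lem:opt}(2) proves the claim. For general $f$, the conclusion now follows from Lemma~\ref{lem:opt}(4), applied to the input $u_\alpha\in BV$.
\end{proof}

\section{Proof of the dichotomy, Theorem~\ref{thm:main}}\label{sec:main}

In this section $0<a<b$ are fixed. We first define what it means for a piece of the input to impose a curve on the string, whatever the input is elsewhere.

\begin{definition}
A continuous curve $V:[a,b]\to\R^m$ is \emph{enforceable} if the following holds for all $\eta>0$ and $P\in\R^m$. There is a continuous piecewise affine $\Phi:[0,2]\to\R^m$, affine on $[0,1]$ and with $\Phi(0)=P$, such that
\[
|U(1)-V(\alpha)|\le\eta\qquad\text{whenever }\alpha\in[a,b]\text{ and }U\text{ is $\alpha$-taut for }\Phi.
\]
We call $\eta$ the \emph{precision} of $\Phi$.
\end{definition}

Every translate of an enforceable curve is enforceable.

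\begin{lemma}[Clamps]\label{lem:clamp}
Let $y_1,\dots,y_d\in\partial K$, and let $n_i\in N_K(y_i)$ be unit vectors such that, for some $\kappa>0$,
\begin{equation}\label{eq:span}
\max_i n_i\cdot\xi\ge\kappa|\xi|\qquad\text{for all }\xi\in\R^m.
\end{equation}
Let $V:[a,b]\to\R^m$ be continuous, and suppose that
\begin{equation}\label{eq:speed}
\alpha y_i+V(\beta)-V(\alpha)\in\beta K\qquad\text{for all }i\text{ and }a\le\alpha\le\beta\le b.
\end{equation}
Then $V$ is enforceable. In particular, every Lipschitz curve with $V'\in K$ a.e.\ is enforceable.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We define $\Phi$. Let $\sigma>0$ and $\delta\in(0,1/2)$. Choose $a=\alpha_1<\dots<\alpha_{N+1}=b$ such that
\[
\alpha_{l+1}-\alpha_l\le\sigma,\qquad |V(\alpha)-V(\alpha_l)|\le\sigma\quad\text{for }\alpha\in[\alpha_l,\alpha_{l+1}].
\]
Put $Q:=Nd$, $t_1:=1$, and $t_j:=1+\delta^{Q+1-j}$ for $2\le j\le Q+1$. Let $\Phi$ be the piecewise affine interpolant of the values
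\[
\Phi(0)=P,\qquad\Phi(t_{(l-1)d+i})=V(\alpha_l)-\alpha_ly_i\quad(1\le l\le N,\ 1\le i\le d),\qquad\Phi(2)=0.
\]
For $\alpha\in[a,b]$, every function that is $\alpha$-taut for $\Phi$ is bounded by $C:=|P|+\|V\|_\infty+2bR$.

\textbf{Step 2.} Let $\alpha\in[\alpha_l,\alpha_{l+1}]$, let $U$ be $\alpha$-taut for $\Phi$, and put $j:=ld$. Note that $j\ge2$, since \eqref{eq:span} forces $d\ge2$. We show that $U$ is almost constant on $[1,t_j]$.

By \eqref{eq:speed}, $V(\alpha)-\Phi$ belongs to $\alpha K$ at $t_1,\dots,t_j$, and hence on all of $[1,t_j]$. Consider the function that equals $U$ at $0$ and on $[t_{j+1},2]$, equals $V(\alpha)$ on $[1,t_j]$, and is affine on $[0,1]$ and $[t_j,t_{j+1}]$. It is an admissible competitor, so
\[
\int_0^{t_{j+1}}|U'|^2\dd t\le4C^2\Big(1+\frac1{t_{j+1}-t_j}\Big).
\]
We have $t_j-1\le\delta$ and $(t_j-1)/(t_{j+1}-t_j)=\delta/(1-\delta)\le2\delta$. The Cauchy--Schwarz inequality gives
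\begin{equation}\label{eq:osc}
|U(t)-U(1)|\le4C\sqrt\delta\qquad\text{for }t\in[1,t_j].
\end{equation}

\textbf{Step 3.} At $t=t_{(l-1)d+i}$ the constraint reads $U(t)-V(\alpha_l)+\alpha_ly_i\in\alpha K$. Since $n_i\cdot y_i=h(n_i)$, it implies
\[
n_i\cdot(U(t)-V(\alpha_l))\le(\alpha-\alpha_l)h(n_i)\le\sigma R.
\]
Together with \eqref{eq:span} and \eqref{eq:osc}, this yields
\[
|U(1)-V(\alpha)|\le\sigma+\kappa^{-1}\big(\sigma R+4C\sqrt\delta\big),
\]
which is as small as we wish.

For the last assertion, let the $n_i$ be the coordinate vectors and their opposites, and let $y_i\in K$ maximize $z\mapsto n_i\cdot z$. Then \eqref{eq:speed} holds because $\alpha K+(\beta-\alpha)K=\beta K$.
\end{proof}

\begin{lemma}\label{lem:proj}
If $V$ is enforceable, so is $\alpha\mapsto\Pi_{\alpha K}V(\alpha)$.
\end{lemma}

\begin{proof}
The new curve is continuous, as it equals $\alpha\Pi_K(V(\alpha)/\alpha)$. Given $\eta$ and $P$, let $\Phi_0$ enforce $V$ with precision $\eta/2$ and $\Phi_0(0)=0$. For $\rho\in(0,1/2)$, set
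\[
\Phi(t):=(1-t)P\quad(0\le t\le1),\qquad\Phi(1+\rho s):=\Phi_0(s)\quad(0\le s\le2),
\]
and extend $\Phi$ by a constant up to $2$. If $U$ is $\alpha$-taut for $\Phi$, then $|U(1+\rho)-V(\alpha)|\le\eta/2$ and $|U(0)|\le|P|+bR$. By Lemma~\ref{lem:three},
\[
U(1)=\Pi_{\alpha K}\Big(\frac{\rho U(0)+U(1+\rho)}{1+\rho}\Big).
\]
For small $\rho$, the argument of the projection is within $\eta$ of $V(\alpha)$, uniformly in $\alpha$ and $U$. As $\Pi_{\alpha K}$ is $1$-Lipschitz, the lemma follows.
\end{proof}

The next proposition is where the geometry of $K$ enters.

\begin{proposition}\label{prop:cross}
Let $g:[a,b]\to\R$ be Lipschitz. Suppose that $g$ is nonincreasing or that $K$ is not an acute-angled polytope. Then there are $y\in\partial K$ and $e\notin T_K(y)$ such that
\[
V_\eps(\alpha):=\alpha y+\eps g(\alpha)e
\]
is enforceable for all sufficiently small $\eps>0$.
\end{proposition}

\begin{proof}
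Note that $y\notin T_K(y)$ for every $y\in\partial K$, since $n\cdot y=h(n)>0$ for each nonzero $n\in N_K(y)$.

\emph{Case 1: $g$ is nonincreasing.} Take any $y\in\partial K$ and $e:=y$. If $\eps\Lip(g)\le1$, then $V_\eps'=(1+\eps g')y\in K$ a.e., and Lemma~\ref{lem:clamp} applies.

\emph{Case 2: $K$ is not a polytope.} Call a boundary point \emph{smooth} if $K$ has only one supporting hyperplane there. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points \cite[Theorem~18.8]{Roc}. Since $K$ is bounded, every unit vector has positive inner product with the outer normal at some smooth point. By compactness of the sphere, there are smooth points $y_1,\dots,y_d$ whose outer unit normals $n_i$ satisfy \eqref{eq:span}.

The polytope $\{z:n_i\cdot z\le h(n_i)\text{ for all }i\}$ strictly contains $K$. Take a point of it outside $K$, and let $y$ be the point where the segment joining it to the origin meets $\partial K$. Then
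\[
n_i\cdot y<h(n_i)\qquad\text{for all }i.
\]
The open segment between $y_i$ and $y$ lies in $\intr K$. Otherwise a supporting hyperplane would contain both $y_i$ and $y$, and its normal would be $n_i$ because $y_i$ is smooth.

Consequently there is $\rho>0$ such that
\begin{equation}\label{eq:lens}
\lambda y_i+(1-\lambda)c\in K\qquad\text{for all }i\text{ and all }c\text{ with }|c-y|\le\rho
\end{equation}
when $\lambda=a/b$. By convexity, \eqref{eq:lens} then holds for all $\lambda\in[a/b,1]$. Put $e:=y$. For small $\eps$, all difference quotients $c$ of $V_\eps$ are within $\rho$ of $y$. Then \eqref{eq:lens} with $\lambda=\alpha/\beta$ is exactly \eqref{eq:speed}, and Lemma~\ref{lem:clamp} applies.

\emph{Case 3: $K$ is a polytope that is not acute-angled.} Take $A,B,n,\nu$ from Lemma~\ref{lem:ridge}, and let $y\in\ri(A\cap B)$. Near $y$, the body $K$ is defined by the two inequalities of $A$ and $B$. Since $n\cdot\nu>0$, there is $\tau>0$ with $y-\tau n\in\intr K$.

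Put $e:=\nu-(n\cdot\nu)n$. Then $n\cdot e=0<\nu\cdot e$, so $e\notin T_K(y)$, and $y-se\in A$ for small $s\ge0$. Define
\[
W(\alpha):=\alpha y+\eps\big(g(\alpha)-\max g\big)e,\qquad V(\alpha):=W(\alpha)+\tau(b-\alpha)n.
\]
For small $\eps$ we have $W(\alpha)\in\alpha A$, and therefore $W(\alpha)=\Pi_{\alpha K}V(\alpha)$. Moreover, $V'=y-\tau n+\eps g'e\in K$ a.e. By Lemmas~\ref{lem:clamp} and~\ref{lem:proj}, $W$ is enforceable, and so is its translate $V_\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The monotonicity in (i) is Proposition~\ref{prop:mono}. It implies the ``only if'' statement, because uniform limits of nonincreasing functions are nonincreasing. It remains to construct $f$ when all $g_i$ are nonincreasing or $K$ is not an acute-angled polytope.

We may assume that the $g_i$ are Lipschitz. Indeed, the functions $\alpha\mapsto\min_\beta\{g_i(\beta)+L|\alpha-\beta|\}$ lie between $0$ and $g_i$, converge uniformly to $g_i$ as $L\to\infty$, and are nonincreasing if $g_i$ is.

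\textbf{Step 1.} We choose the curves. Let $y_i,e_i$ be given by Proposition~\ref{prop:cross} for $g_i$, and rescale $e_i$ so that $\dist(e_i,T_K(y_i))=1$. Put $\theta:=\eta/(3R)$. For small $\eps>0$, the curves
\[
V_i(\alpha):=\alpha y_i+\eps\big(g_i(\alpha)e_i-\theta y_i\big)
\]
are enforceable, and
\[
\eps^{-1}\dist(V_i(\alpha),\alpha K)=\dist\Big(g_i(\alpha)e_i-\theta y_i,\ \frac\alpha\eps(K-y_i)\Big).
\]
As $s\to\infty$, the functions $\dist(\cdot,s(K-y_i))$ decrease to $\dist(\cdot,T_K(y_i))$, locally uniformly by Dini's theorem. Also, $\dist(g_i(\alpha)e_i,T_K(y_i))=g_i(\alpha)$. We can thus fix $\eps$ so small that
\begin{equation}\label{eq:dist}
\big|\eps^{-1}\dist(V_i(\alpha),\alpha K)-g_i(\alpha)\big|\le2\theta R\qquad\text{for all }i\text{ and }\alpha\in[a,b].
\end{equation}
We also require that $\eps\theta<a$ and that the intervals $[x_i-4\eps,x_i+4\eps]$ be disjoint and contained in $(0,1)$. If $g_i(\alpha)=0$, then $V_i(\alpha)=(\alpha-\eps\theta)y_i$, so
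\begin{equation}\label{eq:margin}
\overline B_{\eps\theta r}(V_i(\alpha))\subset\alpha K.
\end{equation}

\textbf{Step 2.} We define the input. Let $\Phi_i$ enforce $V_i$ with precision $\eps\theta r/2$ and $\Phi_i(0)=0$. Choose a continuous piecewise affine $F$ on $[0,1]$ with
\[
F(x)=\Phi_i\Big(\frac{|x-x_i|}{2\eps}\Big)\qquad\text{for }|x-x_i|\le4\eps,
\]
and put $f:=F'$. Define
\[
M_i(\alpha):=\tfrac12\big(U_\alpha(x_i-2\eps)+U_\alpha(x_i+2\eps)\big)-F(x_i).
\]
Applying the defining property of $\Phi_i$ on each side of $x_i$, we obtain $|M_i(\alpha)-V_i(\alpha)|\le\eps\theta r/2$.

Now modify $f$ outside the intervals $(x_i-2\eps,x_i+2\eps)$, by less than $\eps\theta r/2$ in $L^2$, so that it becomes smooth up to the endpoints on each component of $(0,1)\setminus\{x_1,\dots,x_k\}$. This does not change $F(x_i\pm2\eps)-F(x_i)$. By Lemma~\ref{lem:opt}(1), the new input satisfies
\begin{equation}\label{eq:Mi}
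|M_i(\alpha)-V_i(\alpha)|<\eps\theta r\qquad\text{for all }i\text{ and }\alpha\in[a,b].
\end{equation}

\textbf{Step 3.} The primitive $F$ is still affine on $[x_i-2\eps,x_i]$ and on $[x_i,x_i+2\eps]$. Lemma~\ref{lem:three} gives
\[
|[u_\alpha](x_i)|=\eps^{-1}\dist(M_i(\alpha),\alpha K).
\]
By \eqref{eq:dist} and \eqref{eq:Mi}, this differs from $g_i(\alpha)$ by at most $3\theta R=\eta$. By \eqref{eq:margin} and \eqref{eq:Mi}, it vanishes when $g_i(\alpha)=0$. Finally, Lemma~\ref{lem:opt}(4) shows that $u_\alpha$ has no jumps outside $\{x_1,\dots,x_k\}$. This proves \eqref{eq:attain}.
\end{proof}

\section{Proof of exact attainment, Theorem~\ref{thm:exact}}\label{sec:exact}

In this section $K$ is a polytope, and $K$ counts as one of its own faces. For a face $E$, let $P_E$ be the orthogonal projection onto the linear space parallel to $E$. Let $N(E)$ be the normal cone of $K$ at the points of $\ri E$. This cone spans $\ker P_E$, and it is contained in $N_K(z)$ for every $z\in E$.

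\begin{lemma}\label{lem:conormal}
Let $D$ be a face of $K$, let $E$ be a facet of $D$, and let $\omega$ be the outer unit normal of $E$ within $\aff D$. Then there is $\xi\in N(D)$ with $\xi+\omega\in N(E)$.
\end{lemma}

\begin{proof}
Some facet of $K$ contains $E$ but not $D$. Suitably scaled, its outer normal is $\omega+\xi'$ with $\xi'\in\ker P_D$. Write $\xi'=\xi-\xi''$ with $\xi,\xi''\in N(D)$. Since $N(D)\subset N(E)$, we get $\xi+\omega=(\omega+\xi')+\xi''\in N(E)$.
\end{proof}

Given $q\in\ri E$ and $w\in\R^m$, the \emph{sliding path} from $q$ driven by $w$ moves with velocity $P_Ew$ until it reaches the relative boundary of $E$. It is then in the relative interior of a smaller face $E'$, and it continues with velocity $P_{E'}w$, and so on. It stays at rest once its velocity vanishes. We call the path \emph{regular} if each new face is a facet of the previous one and the last face is a vertex.

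\begin{lemma}\label{lem:slide}
Suppose that $P_{E'}w\ne0$ for every face $E'\subset E$ of positive dimension. Then the sliding path from $q$ driven by $w$ is regular for $\mathcal H^{\dim E}$-a.e.\ $q\in\ri E$.
\end{lemma}

\begin{proof}
We use induction on $\dim E$, the case of a vertex being trivial. Let $S$ consist of the faces of $E$ of codimension at least two, together with the starting points of irregular paths in the facets of $E$. By the induction hypothesis, $\mathcal H^{\dim E-1}(S)=0$. All irregular starting points in $\ri E$ lie in $S+\R P_Ew$, which is $\mathcal H^{\dim E}$-negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $A,B,n,\nu$ be as in Lemma~\ref{lem:ridge}. We work in the variable $t=(x-x_0)/\eps$, which ranges over
\[
I=[t_-,t_+]:=[-x_0/\eps,(1-x_0)/\eps],
\]
where $\eps>0$ is chosen below. We shall construct $F$ and the strings $U_\alpha$ on $I$, with $[U_\alpha'](0)=\eps g(\alpha)\nu$.

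\textbf{Step 1.} We choose two reference paths. Take $w_0\in\nu^\perp$ such that $n\cdot w_0>0$ and $P_Ew_0\ne0$ for every face $E$ of $A$ or $B$ of positive dimension. This is possible because none of these $P_E$ vanishes on $\nu^\perp$. Indeed, such an $E$ would be parallel to $\nu$, whereas $\nu$ is parallel to neither $B$ nor $A$.

The obtuse angle enters through the inequality
\[
\nu\cdot P_Aw_0=-(n\cdot\nu)(n\cdot w_0)<0.
\]
For $q\in\ri(A\cap B)$ and small $s>0$, we therefore have both
\[
q-sw_0\in\ri B\qquad\text{and}\qquad q+sP_Aw_0\in\ri A.
\]
Consider the sliding path from the first point driven by $-w_0$, and the one from the second point driven by $w_0$. Their regularity does not depend on the small number $s$. The two maps are affine isomorphisms from $\aff(A\cap B)\times\R$ onto $\aff B$ and $\aff A$. By Lemma~\ref{lem:slide} and Fubini's theorem, we can fix $q$ for which both paths are regular. Fix also $y:=q-s_0w_0\in\ri B$, with $s_0>0$ small.

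Let $\gamma^-$ be the sliding path from $y$ driven by $-w_0$. It ends at a vertex $v_-$. The second reference path goes from $y$ to $q$ with velocity $w_0$, enters $\ri A$ with velocity $P_Aw_0$, and then slides to a vertex $v_+$. It determines a chain of faces
\[
K=E^0\supset E^1=A\supset E^2\supset\dots\supset E^m=\{v_+\}.
\]

For $w$ near $w_0$, define a path $\gamma^+(\cdot\,;w)$ as follows. It starts at $y$ and, for $i=1,\dots,m$ in turn, moves with velocity $P_{E^{i-1}}w$ until it meets $\aff E^i$. Afterwards it rests at $v_+$. For $w=w_0$ this is the second reference path, and all the meetings are transversal. Hence the meeting times
\[
0<\tau_1(w)<\dots<\tau_m(w)
\]
are smooth near $w_0$, and they are homogeneous of degree $-1$. The perturbed path may leave $K$ slightly.

Index the turning points of both reference paths by $j$ in a finite set. At the turning point $q_j$, the path passes from a face $D_j$ to a facet $E_j$ of $D_j$, with $q_j\in E_j$. For the turn at $q$, these faces are $K$ and $A$. Let $\omega_j$ be the outer unit normal of $E_j$ within $\aff D_j$. Since $P_{D_j}-P_{E_j}=\omega_j\otimes\omega_j$, the velocity changes at this turn by a negative multiple of $\omega_j$. The same is true for the perturbed paths.

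Choose $p_j\in\ri E_j$, and put
\[
H_j:=\{z\in\aff D_j:\omega_j\cdot(z-q_j)\le0\},\qquad
\Sigma_j:=\{\lambda p_j+(1-\lambda)q_j:a/b\le\lambda\le1\}.
\]
The segment $\Sigma_j$ is a compact subset of $\ri E_j$. So there is $\theta>0$ such that, for all $j$,
\begin{equation}\label{eq:theta}
z\in H_j\quad\text{and}\quad\dist(z,\Sigma_j)\le\theta\quad\Longrightarrow\quad z\in D_j.
\end{equation}
Finally, fix $T>0$ larger than twice the arrival times of the reference paths at $v_\pm$.

\textbf{Step 2.} We define the function $c$ that will be $\partial_\alpha U_\alpha$. For small $\delta,\eps>0$ and $\alpha\in[a,b]$, set
\[
c(t,\alpha):=
\begin{cases}
\gamma^+\big(t;\,(1-\delta\alpha)w_0+\eps g'(\alpha)\nu\big)&\text{if }0\le t\le T,\\[2pt]
\gamma^-\big((1-\delta\alpha)|t|\big)&\text{if }-T\le t\le0.
\end{cases}
\]
Then $c(0,\alpha)=y$ and $c(\pm T,\alpha)=v_\pm$. For small $\eps$ we have $[-T,T]\subset\intr I$. Extend $c(\cdot,\alpha)$ affinely to the two remaining intervals, with $c(t_\pm,\alpha)=0$.

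Let $s_j(\alpha)$ be the value of $t$ at which the $j$-th turn takes place. Since $g\in C^2$, it is a $C^1$ function of $\alpha$. In the sense of distributions,
\begin{equation}\label{eq:ctt}
\partial_t^2c(\cdot,\alpha)=\eps g'(\alpha)\nu\,\delta_0-\sum_jk_j(\alpha)\omega_j\,\delta_{s_j(\alpha)}+d_-\delta_{-T}+d_+\delta_T.
\end{equation}
Here $\delta_t$ is the Dirac mass at $t$, the $k_j$ are continuous and positive, and the vectors $d_\pm$ do not depend on $\alpha$.

If the term $\eps g'(\alpha)\nu$ is omitted from the definition of $c$, then $|s_j(\alpha)|$ is a positive constant divided by $1-\delta\alpha$, and so has positive derivative. We first fix $\delta$ small and then take $\eps$ small enough, depending on $\delta$ and $\|g\|_{C^2}$. By continuity, we obtain the following.
\begin{enumerate}
\item[(a)] Each $|s_j|$ has positive derivative on $[a,b]$.
\item[(b)] The intervals $Z_j:=s_j([a,b])$ are pairwise disjoint and contained in $(-T,T)\setminus\{0\}$.
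\item[(c)] For $t\in Z_j$ and $\alpha\in[a,b]$, we have $c(t,\alpha)\in H_j$ and $|c(t,\alpha)-q_j|\le\theta$. If in addition $|t|\ge|s_j(\alpha)|$, then $c(t,\alpha)\in\aff E_j$.
\end{enumerate}
For the two inclusions in (c), note that by (b) the $j$-th turn is the only one that occurs in $Z_j$. Just before it, the path moves in $H_j$ towards $\aff E_j$.

\textbf{Step 3.} We define the strings and the input. By (a), the formula
\[
\rho_j(s_j(\alpha)):=\frac{k_j(\alpha)}{|s_j'(\alpha)|}
\]
defines a continuous positive function $\rho_j$ on $Z_j$. By Lemma~\ref{lem:conormal}, choose $\xi_j\in N(D_j)$ with $\xi_j+\omega_j\in N(E_j)$. The cones $N_K(v_\pm)$ have nonempty interior, so we can also choose vectors $L_\pm$ such that
\begin{equation}\label{eq:pins}
L_\pm+(\alpha-a)d_\pm\in N_K(v_\pm)\qquad\text{for all }\alpha\in[a,b].
\end{equation}
Define the vector measures
\[
\mu_\alpha:=\eps g(\alpha)\nu\,\delta_0+\sum_j\rho_j\big(\xi_j\mathbf 1_{Z_j}+\omega_j\mathbf 1_{s_j([\alpha,b])}\big)\dd t+\sum_\pm\big(L_\pm+(\alpha-a)d_\pm\big)\delta_{\pm T}.
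\]
By \eqref{eq:ctt} and the change of variables $t=s_j(\beta)$,
\begin{equation}\label{eq:mu}
\mu_\alpha-\mu_a=\int_a^\alpha\partial_t^2c(\cdot,\beta)\dd\beta.
\end{equation}

Let $S:=\bigcup_jZ_j\cup\{0,\pm T,t_\pm\}$. Let $\zeta:I\to K$ be the continuous function that is affine on each component of $I\setminus S$ and satisfies
\[
\zeta=p_j\text{ on }Z_j,\qquad\zeta(0)=y,\qquad\zeta(\pm T)=v_\pm,\qquad\zeta(t_\pm)=0.
\]
Choose any $W$ on $I$ with $W''=\mu_a$, and set
\[
F:=W-a\zeta,\qquad W_\alpha:=W+\int_a^\alpha c(\cdot,\beta)\dd\beta.
\]
The function $F'$ is piecewise $C^1$ with finitely many jumps. By \eqref{eq:mu}, $W_\alpha''=\mu_\alpha$. Moreover, $W_\alpha=F+\alpha z$, where
\[
z(t):=\frac a\alpha\,\zeta(t)+\frac1\alpha\int_a^\alpha c(t,\beta)\dd\beta.
\]

\textbf{Step 4.} We check the hypotheses of Lemma~\ref{lem:opt}(2) for each $\alpha\in[a,b]$.

We have $z(t_\pm)=0$. At $t=0$, we have $z(0)=y\in B$, and the atom $\eps g(\alpha)\nu$ of $\mu_\alpha$ belongs to $N_K(y)$ because $g\ge0$. At $t=\pm T$, we have $z=v_\pm$, and \eqref{eq:pins} applies.

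Let $t\in Z_j$. By (c), $z(t)$ belongs to $H_j$ and is within $\theta$ of $\Sigma_j$. Hence $z(t)\in D_j$ by \eqref{eq:theta}. There are two possibilities.
\begin{itemize}
\item If $t\notin s_j([\alpha,b])$, the density of $\mu_\alpha$ at $t$ is $\rho_j(t)\xi_j\in N(D_j)\subset N_K(z(t))$.
\item If $t\in s_j([\alpha,b])$, then $|t|\ge|s_j(\beta)|$ for all $\beta\le\alpha$, by (a). By (c), $z(t)\in D_j\cap\aff E_j=E_j$. The density of $\mu_\alpha$ at $t$ is $\rho_j(t)(\xi_j+\omega_j)\in N(E_j)\subset N_K(z(t))$.
\end{itemize}
On each component of $I\setminus S$, the measure $\mu_\alpha$ vanishes and $z$ is affine with endpoint values in $K$. So $z$ takes values in $K$ on all of $I$.

These conditions are invariant under the change of variables $x=x_0+\eps t$. By Lemma~\ref{lem:opt}(2), the input $f(x):=\eps^{-1}F'((x-x_0)/\eps)$ has the solutions
\[
u_\alpha(x)=\eps^{-1}W_\alpha'\Big(\frac{x-x_0}\eps\Big),\qquad\alpha\in[a,b].
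\]
Therefore $[u_\alpha](x_0)=\eps^{-1}\mu_\alpha(\{0\})=g(\alpha)\nu$. The last assertion of the theorem follows because every relatively open subset of $[a,b]$ is the positivity set of a nonnegative smooth function.
\end{proof}

\end{document}
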